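\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\begin{document}

\title[Stable duality correspondence on connection graphs]{A Sharp and Stable Duality Correspondence for the Beckmann Problem on Connection Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
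Robertson, Kohli, Mishne and Cloninger showed that an exact dual maximizer of the quadratically regularized Beckmann problem on a connection graph determines the optimal flow. We extend this correspondence to non-optimal dual variables and to the problem without regularization. On a graph with $n$ nodes and a $d$-dimensional connection, one linear solve in a fixed, reweighted connection Laplacian makes the flow exactly feasible. This correction costs at most $\Lambda=4\log n+35\sqrt{d\log n}$ times as much as the cheapest one, whatever the weights, the connection and the spectral gap. For $d\le n^{2-\eta}$, the order of $\Lambda$ is optimal among all Lipschitz corrections. As a consequence, after preprocessing the graph once, one obtains feasible primal and dual solutions of the unregularized problem with relative gap $\eps$ in $O(\eps^{-2}(d+\log n)\log^2n)$ explicit steps. The main ingredient is a sharp localization inequality for electrical flows on connection graphs.
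\end{abstract}

\keywords{graph connection Laplacian, optimal transport, duality, oblivious routing}
\subjclass[2020]{65K10, 05C21, 90C25, 05C50}

\maketitle

\section{Introduction and Related Work}

Optimal transport compares two distributions of mass through the least cost of rearranging one into the other~\cite{PC}. When cost is shortest-path distance on a graph, it suffices to record how much mass crosses each edge. The resulting minimum cost flow problem is named after Beckmann~\cite{Beckmann}. Its dual has one variable per node and is often the easier problem to solve, which raises the question of how to recover a flow from a dual solution. Essid and Solomon~\cite{ES} gave a closed formula for this, a \emph{duality correspondence}, after adding a quadratic term to the cost.

A connection graph carries an orthogonal matrix on each edge, which acts on every vector crossing that edge. Such graphs model parallel transport on sampled manifolds~\cite{SW} and synchronization problems~\cite{BSS}. Robertson, Kohli, Mishne and Cloninger~\cite{RKMC} introduced the Beckmann problem for vector fields on connection graphs. Their main theorem~\cite[Theorem 3.3]{RKMC} gives strong duality and a duality correspondence for a relaxed and regularized version of it. The correspondence requires a positive regularization parameter and an exact dual maximizer. At an approximate maximizer the resulting flow is in general infeasible, and the theorem does not control the cost of repairing it.

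On ordinary graphs, repairing a flow by a linear rule is the subject of $\ell_1$ oblivious routing, where the optimal loss is of order $\log n$ (see, e.g.,~\cite{KPR}). The work closest to ours uses electrical flows. Schild, Rao and Srivastava~\cite{SRS} proved that the entrywise absolute value of the symmetrized transfer current matrix has norm $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva~\cite{GGNS} improved this \emph{localization} bound to $2\log n$. Goranci et al.~\cite{GHRSS} used localization to build routings from averages of electrical flows. Most recently, Goranci, Henzinger, R\"acke and Sricharan~\cite{GHRS} showed by a fixed point argument that a single electrical network achieves loss $O(\log n)$.

These results carry over to consistent connections by switching. For a general connection, however, a vector can be cancelled by sending flow around cycles, and the transport cost is no longer determined by the metric of the graph. The only earlier bounds we know that hold for all connections are polynomial in $n$, already for $d=2$. One is $\sqrt m$, where $m$ is the number of edges (Remark~\ref{rmk:sqrtm}). The other is $\sqrt{nd}$, from the Kadec--Snobar theorem~\cite{KS}.

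\subsection{Summary of Main Results}

Logarithms are natural, and throughout the paper
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(n,d)=4\log n+35\sqrt{d\log n}.
\end{equation}

First, we prove a stable duality correspondence (Theorem~\ref{th:main}). Every connection graph has conductances $\kappa$, independent of the vector fields being transported, for which the flow
\[
\widehat J=J_\phi+KB^\top L_\kappa^\dagger\,r
\]
is exactly feasible and satisfies $\|\widehat J-J_\phi\|_{2,1}\le\Lambda\|r\|_\sigma$. Here $J_\phi$ is the flow of~\cite{RKMC} evaluated at an arbitrary dual variable $\phi$, $r$ is its residual, and $\|r\|_\sigma$ is the least cost of transporting $r$. The duality gap obeys a corresponding bound. The regularization parameter may be zero. When it is positive and $\phi$ is optimal, we recover the correspondence of~\cite{RKMC}.

Second, we show that the factor $\Lambda$ is optimal up to a constant, jointly in $n$ and $d$, whenever $d\le n^{2-\eta}$ (Theorem~\ref{th:lower}). This holds even for nonlinear Lipschitz corrections. In particular, the $O(\log n)$ bound for ordinary graphs extends to all connections exactly when $d=O(\log n)$.

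Third, we apply the correction to the unregularized problem (Theorem~\ref{th:iteration}). An explicit iteration finds a feasible flow and a feasible potential whose values agree within a factor $(1+\eps)^2$ in $O(\eps^{-2}(d+\log n)\log^2n)$ steps.

The upper bounds rest on a localization inequality for connection Laplacians (Theorem~\ref{th:localization}). This inequality and the matching lower bound are the new technical content of the paper. The steps from localization to routing, and from routing to near-optimal solutions, adapt arguments from~\cite{GHRS,GHRSS} and~\cite{Sherman,Zuzic}.

\subsection{Organization of this paper}

Sections~\ref{subsec:prelim} and~\ref{subsec:transport} fix notation and recall the results of~\cite{RKMC}. Section~\ref{sec:feasibility} proves localization and uses it to construct inexpensive feasible flows. Section~\ref{sec:duality} contains the duality theorems, and Section~\ref{sec:examples} the examples that prove sharpness. Two heat kernel lemmas are proved in Appendix~\ref{sec:appendix}.

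\subsection{Graph theory preliminaries}\label{subsec:prelim}

Let $G=(V,E,w)$ be a connected simple graph with $V=\{1,\dots,n\}$, $n\ge2$, with $m$ edges and positive weights $w(e)$. Let $E'$ be the set of edges $(i,j)$ oriented so that $i<j$. A \emph{connection} is a map $\sigma:E'\to\mathbb O(d)$. \emph{Potentials} and \emph{demands} are elements of $\ell(V;\R^d)\cong\R^{nd}$, and \emph{flows} are elements of $\ell(E';\R^d)\cong\R^{md}$. The connection incidence matrix $B$ is determined by
\[
(B^\top\phi)(e)=\phi(i)-\sigma_e\phi(j),\qquad e=(i,j).
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. Flows carry the mutually dual norms
\[
\|J\|_{2,1}=\sum_{e}w(e)|J(e)|,\qquad \|J\|_{2,\infty}=\max_e\frac{|J(e)|}{w(e)}.
\]

Given \emph{conductances} $\kappa\in(0,\infty)^{E'}$, put $K=\operatorname{diag}(\kappa_eI_d)$ and
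\[
L_\kappa=BKB^\top,\qquad R_\kappa=KB^\top L_\kappa^\dagger,\qquad \Pi=K^{1/2}B^\top L_\kappa^\dagger BK^{1/2}.
\]
The matrix $\Pi$ is the orthogonal projection onto $K^{1/2}\range(B^\top)$, so it depends continuously on $\kappa$. Its $d\times d$ blocks are denoted $\Pi_{ef}$, and we set
\[
Q_\kappa=\big(\|\Pi_{ef}\|\big)_{e,f\in E'}.
\]
This is a symmetric $m\times m$ matrix with entries in $[0,1]$.

\subsection{Vector-valued optimal transport on connection graphs}\label{subsec:transport}

For a demand $c$, let
\[
\|c\|_\sigma=\inf\{\|J\|_{2,1}:BJ=c\}.
\]
This is a norm on $\range(B)$ and is infinite elsewhere. The transport cost of~\cite{RKMC} is $\mathcal W_1^\sigma(\alpha,\beta)=\|\alpha-\beta\|_\sigma$. For $c=\alpha-\beta$ and $\lambda,\delta\ge0$, the relaxed-regularized problem is
\begin{equation}\label{eq:primal}
\inf\big\{\mathcal P(J):\|BJ-c\|_\infty\le\delta\big\},\qquad \mathcal P(J)=\|J\|_{2,1}+\frac\lambda2|J|^2 .
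\end{equation}
Its dual objective is
\begin{equation}\label{eq:dual}
\mathcal D(\phi)=\langle\phi,c\rangle-\delta\|\phi\|_1+\inf_J\big\{\mathcal P(J)-\langle B^\top\phi,J\rangle\big\}.
\end{equation}
By H\"older's inequality, $\mathcal D(\phi)\le\mathcal P(J)$ for every feasible $J$.

Let $J_\phi$ denote a minimizer in~\eqref{eq:dual}. For $\lambda>0$, minimizing edge by edge shows that the infimum equals $-\frac1{2\lambda}\sum_e(|(B^\top\phi)(e)|-w(e))_+^2$, and that
\begin{equation}\label{eq:Jphi}
J_\phi(e)=\frac{\big(|(B^\top\phi)(e)|-w(e)\big)_+}{\lambda}\,\frac{(B^\top\phi)(e)}{|(B^\top\phi)(e)|}.
\end{equation}
Here and below, $x/|x|$ means $0$ when $x=0$. The correspondence of~\cite[Theorem 3.3]{RKMC} states that $J_\phi$ solves~\eqref{eq:primal} if $\lambda>0$ and $\phi$ maximizes $\mathcal D$.

For $\lambda=0$, the value $\mathcal D(\phi)$ is finite exactly when $\|B^\top\phi\|_{2,\infty}\le1$. Then $J_\phi(e)$ is an arbitrary nonnegative multiple of $(B^\top\phi)(e)$ if $|(B^\top\phi)(e)|=w(e)$, and is zero otherwise.

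\begin{definition}
A \emph{routing} is a matrix $R\in\R^{md\times nd}$ with $BRB=B$. Its \emph{ratio} $\varrho(R)\ge1$ is the least constant such that $\|Rc\|_{2,1}\le\varrho(R)\|c\|_\sigma$ for all $c\in\range(B)$. Equivalently, it is the norm of $RB$ as an operator on flows with the norm $\|\cdot\|_{2,1}$.
\end{definition}

Since $\range(L_\kappa)=\range(B)$, every $R_\kappa$ is a routing.

\section{Quantitative feasibility for the Beckmann problem on connection graphs}\label{sec:feasibility}

The flow $R_\kappa c$ is feasible whenever any flow is. We now show that $\kappa$ can be chosen so that this flow is also inexpensive, for all demands at once.

\subsection{Localization for fixed conductances}

\begin{theorem}\label{th:localization}
For every connected connection graph and all conductances $\kappa$,
\[
\|Q_\kappa\|\le4\log n+34\sqrt{d\log n}.
\]
\end{theorem}

We start from the heat kernel and entropy method of~\cite{GGNS}. The connection contributes an additional term, which Lemma~\ref{lem:split} controls by a second monotone quantity. That lemma alone would give the bound $O(d+\log n)$. The square root comes from Lemma~\ref{lem:carleson}, which exploits orthogonality between different times.

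Since $Q_\kappa$ is symmetric and nonnegative, it suffices to bound $v^\top Q_\kappa v$ for $v\in(0,\infty)^{E'}$ with $|v|=1$. Fix such a $v$. Define the probability measure $\mu(i)=\frac12\sum_{e\ni i}v_e^2$. We write $M$ for multiplication by $\mu$, on both scalar and vector-valued functions. For $g:V\to\R$ and $e=(i,j)$, put $\partial g(e)=g(i)-g(j)$ and $g[e]=\frac12(g(i)+g(j))$. Then
\begin{equation}\label{eq:mean}
\sum_ev_e^2\,g[e]=\sum_{i}\mu(i)g(i).
\end{equation}

Let $\Delta$ be the scalar Laplacian with conductances $\kappa$, and define the symmetric kernels
\[
p_t=e^{-tM^{-1}\Delta}M^{-1},\qquad h_t=e^{-tM^{-1}L_\kappa}M^{-1}.
\]
For $t>0$, the function $p_t^z=p_t(\cdot,z)$ is a positive probability density with respect to $\mu$, and it tends to $1$ as $t\to\infty$. A bar denotes the time average $\bar X_t=\frac1t\int_t^{2t}X_\tau\,d\tau$. For $z\in V$ and $e=(i,j)$, set
\[
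\I_t(z)=\sum_e\kappa_e\frac{\partial p_t^z(e)^2}{p_t^z[e]},\qquad
H_t^z(e)=\sqrt{\kappa_e}\,\big(\bar h_t(i,z)-\sigma_e\bar h_t(j,z)\big)\in\R^{d\times d}.
\]
We abbreviate $\int_0^\infty\sum_z\mu(z)X(t,z)\,dt$ to $\int_\Omega X$, and often omit $t$ and $z$.

Let $A=K^{1/2}B^\top M^{-1/2}$ and $\psi(x)=\int_1^2e^{-\tau x}d\tau$. The block matrix $(H_t^z(e))_{e,z}$ equals $A\psi(tA^\top A)M^{-1/2}$. Since $\Pi=A(A^\top A)^\dagger A^\top$ and $e^{-2x}\le\psi(x)\le e^{-x}$, the spectral theorem gives
\begin{equation}\label{eq:reproducing}
\int_\Omega H(e)H(f)^\top=\gamma\,\Pi_{ef},\qquad \gamma=\int_0^\infty\psi(x)^2dx\in\big[\tfrac14,\tfrac12\big].
\end{equation}
The following two lemmas are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:split}
There is a decomposition $H_t^z(e)=S_t^z(e)+T_t^z(e)$ such that, with
$\N_t^z=\sum_eT_t^z(e)^\top T_t^z(e)/\bar p_t^z[e]$,
\begin{enumerate}[label=(\roman*)]
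\item $\sum_ev_e\|S_t^z(e)\|\le\bar\I_t(z)^{1/2}$ and $\int_\Omega\bar\I\le\int_\Omega\I\le\log n$;
\item $\|\N_t^z\|\le\frac1{2t}$ and $\int_\Omega\tr\N\le\frac d2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:carleson}
Let $Y_{ef}\in\R^{d\times d}$ satisfy $\|Y_{ef}\|_F\le1$ for all $e,f\in E'$, and let $F_f(t,z)=\sum_ev_eY_{ef}^\top H_t^z(e)$. Then
\[
\sum_fv_f^2\int_\Omega\bar p_t^z[f]\,\|F_f(t,z)\|_F^2\le121\log n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:localization}]
Choose rank one matrices $Y_{ef}$ of norm one with $\tr(Y_{ef}^\top\Pi_{ef})=\|\Pi_{ef}\|$. By~\eqref{eq:reproducing},
\begin{equation}\label{eq:twoterms}
\gamma\,v^\top Q_\kappa v=\int_\Omega\sum_fv_f\tr\big(F_fS(f)^\top\big)+\int_\Omega\sum_fv_f\tr\big(F_fT(f)^\top\big).
\end{equation}
By~\eqref{eq:mean} we have $\sum_ev_e^2\bar p_t^z[e]=1$, so Cauchy--Schwarz gives $\sum_ev_e\|T(e)\|\le(\tr\N)^{1/2}$. Because $Y_{ef}$ has rank one, $|\tr(Y_{ef}^\top H(e)S(f)^\top)|\le\|H(e)\|\,\|S(f)\|$. Hence, by Lemma~\ref{lem:split}, the first term of~\eqref{eq:twoterms} is at most
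\[
\int_\Omega\big(\bar\I^{1/2}+(\tr\N)^{1/2}\big)\bar\I^{1/2}\le\log n+\sqrt{\tfrac12d\log n}.
\]
By Cauchy--Schwarz and both lemmas, the second term is at most
\[
\Big(\sum_fv_f^2\int_\Omega\bar p_t^z[f]\|F_f\|_F^2\Big)^{1/2}\Big(\int_\Omega\tr\N\Big)^{1/2}\le11\sqrt{\tfrac12d\log n}.
\]
The theorem follows, since $\gamma\ge\frac14$ and $48/\sqrt2<34$.
\end{proof}

\subsection{Conductances for a fixed connection graph}

For $v\in(0,\infty)^{E'}$, let $\kappa(v)_e=v_e^2/w(e)^2$. If $\kappa=\kappa(v)$, the identity $R_\kappa B=K^{1/2}\Pi K^{-1/2}$ gives
\begin{equation}\label{eq:stretch}
\|R_\kappa BJ\|_{2,1}\le\sum_f\frac{(Q_\kappa v)_f}{v_f}\,w(f)|J(f)|.
\end{equation}
We therefore look for $v$ with $Q_{\kappa(v)}v\le\Lambda v$. As in~\cite{GHRS}, Brouwer's theorem provides one.

\begin{theorem}\label{th:routing}
Every connected connection graph has conductances $\kappa$ with $\varrho(R_\kappa)\le\Lambda$.
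\end{theorem}

\begin{proof}
Let $a=1/(2m)$, and let $\mathcal X$ be the nonempty compact convex set of vectors $v$ with $\sum_ev_e=1$ and $v_e\ge a/(m(1+a))$ for all $e$. For $v\in\mathcal X$, the entries of $Q_{\kappa(v)}v+a\mathbf1$ lie in $[a,1+a]$. Dividing this vector by the sum of its entries thus defines a continuous map $\mathcal X\to\mathcal X$.

At a fixed point, $Q_{\kappa(v)}v+a\mathbf1=\theta v$ for some $\theta>0$. Take the inner product with $v$. Theorem~\ref{th:localization} gives $\|Q_{\kappa(v)}\|\le\Lambda-\frac12$, and $|v|^2\ge1/m$, so
\[
\theta|v|^2\le(\Lambda-\tfrac12)|v|^2+a\le\Lambda|v|^2 .
\]
Hence $Q_{\kappa(v)}v\le\Lambda v$, and~\eqref{eq:stretch} completes the proof.
\end{proof}

This proof does not compute $\kappa$. The multiplicative weights approach of~\cite{GHRSS} yields an explicit substitute.

\begin{proposition}\label{prop:explicit}
Let $N=\lceil\sqrt{2m}\log(2m)\rceil$. With $N$ evaluations of $\kappa\mapsto Q_\kappa$, one can find conductances $\kappa^1,\dots,\kappa^N$ such that the routing $\frac1N\sum_kR_{\kappa^k}$ has ratio at most $5\Lambda$.
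\end{proposition}

\begin{proof}
Let $b=\Lambda\sqrt{2m}$, and give each edge the initial score $1$. In round $k$, let $\nu$ be the probability vector proportional to the scores, and put
\[
v_e=(\nu_e+1/m)^{1/2},\qquad\kappa^k=\kappa(v),\qquad s^k_f=(Q_{\kappa^k}v)_f/v_f .
\]
Then multiply the score of each edge $f$ by $1+s_f^k/b$.

Since $|v|^2=2$, Theorem~\ref{th:localization} gives $s_f^k\le b$ and $\sum_f\nu_fs_f^k\le v^\top Q_{\kappa^k}v\le2\Lambda$. The final score of $f$ is therefore at least $2^{\sum_ks_f^k/b}$, while the final total score is at most $me^{2\Lambda N/b}$. It follows that $\frac1N\sum_ks_f^k\le3\Lambda/\log2<5\Lambda$ for every $f$. Now average~\eqref{eq:stretch} over $k$.
\end{proof}

\begin{remark}\label{rmk:sqrtm}
The obvious choice $\kappa_e=w(e)^{-2}$ has ratio at most $\sqrt m$. Indeed, if $J$ is supported on one edge, then $\sum_e|(\Pi J)(e)|\le\sqrt m\,|J|$. For this choice the order $\sqrt m$ is attained even with unit weights and a trivial connection. Join two nodes by an edge and by $k$ disjoint paths of length $k$. The unit electrical flow between them costs $(k+1)/2$, whereas the optimal cost is $1$.
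\end{remark}

\section{Duality for the Beckmann problem on connection graphs}\label{sec:duality}

\subsection{A stable duality correspondence}

Call $s\in\ell(V;\R^d)$ a \emph{slack} if $\|s\|_\infty\le1$ and $c-\delta s\in\range(B)$. A slack exists exactly when~\eqref{eq:primal} is feasible. When $\delta=0$, the choice of slack has no effect.

\begin{theorem}\label{th:main}
Every connected connection graph has conductances $\kappa$ with the following property. Let $c=\alpha-\beta$ and $\lambda,\delta\ge0$. Let $s$ be a slack, and let $\phi$ be any potential with $\mathcal D(\phi)>-\infty$. Put
\[
r=c-\delta s-BJ_\phi,\qquad \widehat J=J_\phi+KB^\top L_\kappa^\dagger\,r .
\]
Then $\widehat J$ is feasible for~\eqref{eq:primal}, and
\begin{gather}
\|r\|_\sigma\le\|\widehat J-J_\phi\|_{2,1}\le\Lambda\|r\|_\sigma,\label{eq:correction}\\
0\le\mathcal P(\widehat J)-\mathcal D(\phi)\le2\Lambda\|r\|_\sigma+\frac\lambda2\Big(\frac{\Lambda\|r\|_\sigma}{\min_ew(e)}\Big)^2+\delta\big(\|\phi\|_1-\langle\phi,s\rangle\big).\label{eq:gap}
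\end{gather}
If $\lambda>0$ and $\phi$ maximizes $\mathcal D$, then some slack makes the right-hand side of~\eqref{eq:gap} vanish, so that $\widehat J=J_\phi$ is optimal.
\end{theorem}

\begin{proof}
Take $\kappa$ from Theorem~\ref{th:routing} and put $Z=R_\kappa r$. Since $r\in\range(B)$, we have $BZ=r$. Thus $B\widehat J=c-\delta s$, so $\widehat J$ is feasible, and~\eqref{eq:correction} holds. The first inequality in~\eqref{eq:gap} is weak duality.

The optimality condition for $J_\phi$ in~\eqref{eq:dual} reads $(B^\top\phi)(e)=\lambda J_\phi(e)+w(e)u_e$ for some $u_e$ with $|u_e|\le1$. Substituting $c=BJ_\phi+BZ+\delta s$ into~\eqref{eq:dual} gives
\[
\mathcal D(\phi)=\mathcal P(J_\phi)+\langle B^\top\phi,Z\rangle-\delta\big(\|\phi\|_1-\langle\phi,s\rangle\big).
\]
Moreover,
\[
\mathcal P(\widehat J)-\mathcal P(J_\phi)-\langle B^\top\phi,Z\rangle
=\sum_ew(e)\big(|\widehat J(e)|-|J_\phi(e)|-\langle u_e,Z(e)\rangle\big)+\frac\lambda2|Z|^2 .
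\]
The sum is at most $2\|Z\|_{2,1}$, and $|Z|\le\|Z\|_{2,1}/\min_ew(e)$. With~\eqref{eq:correction}, this proves~\eqref{eq:gap}.

Finally, let $\lambda>0$. The function $\mathcal D(\phi)+\delta\|\phi\|_1$ is concave and differentiable, with gradient $c-BJ_\phi$. At a maximizer of $\mathcal D$, this gradient equals $\delta s$ for a subgradient $s$ of $\|\cdot\|_1$ at $\phi$. This $s$ is a slack with $r=0$ and $\langle\phi,s\rangle=\|\phi\|_1$.
\end{proof}

\begin{remark}
For $\lambda>0$ and $\delta=0$, the residual $r$ is the gradient of $\mathcal D$ at $\phi$. The theorem therefore turns each iterate of the dual gradient method of~\cite{RKMC} into a feasible flow with an error bound. The bound does not involve the smallest positive eigenvalue of the connection Laplacian, which can be arbitrarily small when $\sigma$ is nearly consistent. If $R_\kappa$ is replaced by the routing of Proposition~\ref{prop:explicit}, the theorem holds with $5\Lambda$ in place of $\Lambda$.
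\end{remark}

\subsection{Duality for the unregularized Beckmann problem}

Let $\lambda=\delta=0$. An optimal potential then prescribes only the directions of an optimal flow, and we must also find the magnitudes. We do so with a soft maximum, following the boosting method for transshipment of Sherman~\cite{Sherman} and Zuzic~\cite{Zuzic}. For a potential $\phi$, write $t_e=|(B^\top\phi)(e)|/w(e)$ and
\[
\Psi(\phi)=\log\sum_e\cosh t_e,\qquad
U_\phi(e)=\frac{\sinh t_e}{w(e)\sum_f\cosh t_f}\,\frac{(B^\top\phi)(e)}{|(B^\top\phi)(e)|}.
\]
Then $\Psi$ is smooth, $\nabla\Psi(\phi)=BU_\phi$, and $\|U_\phi\|_{2,1}\le1$.

\begin{theorem}\label{th:iteration}
Let $R$ be a routing of ratio at most $\varrho$, let $c=\alpha-\beta$ be a nonzero element of $\range(B)$, and let $0<\eps\le1$. Start from $\phi=0$, $J=Rc$ and $\tau=\|Rc\|_{2,1}$. While $\langle\phi,c\rangle\le\tau\|B^\top\phi\|_{2,\infty}$, compute $Z=R(c-\tau BU_\phi)$ and take one of the following steps.
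\begin{enumerate}[label=(\alph*)]
\item If $\|Z\|_{2,1}\le\eps\tau$, set $J\leftarrow\tau U_\phi+Z$ and then $\tau\leftarrow\tau/(1+\eps)$.
\item Otherwise, set $\phi\leftarrow\phi+\eps\varrho^{-2}R^\top y$, where $y(e)=w(e)Z(e)/|Z(e)|$.
\end{enumerate}
The iteration stops after $O(\eps^{-2}\varrho^2\log(2m))$ steps. At that point $BJ=c$, and the dual feasible potential $\widehat\phi=\phi/\|B^\top\phi\|_{2,\infty}$ satisfies
\[
\langle\widehat\phi,c\rangle\le\mathcal W_1^\sigma(\alpha,\beta)\le\|J\|_{2,1}\le(1+\eps)^2\langle\widehat\phi,c\rangle .
\]
For the routings of Theorem~\ref{th:routing} and Proposition~\ref{prop:explicit}, the number of steps is $O(\eps^{-2}(d+\log n)\log^2n)$.
\end{theorem}

\begin{proof}
The relations $BJ=c$ and $\|J\|_{2,1}\le(1+\eps)^2\tau$ hold throughout. On termination, $\langle\phi,c\rangle>\tau\|B^\top\phi\|_{2,\infty}$. This forces $B^\top\phi\ne0$, because $c\in\range(B)$. Hence $\langle\widehat\phi,c\rangle>\tau$, and the asserted inequalities follow from weak duality.

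Initially $\tau\le\varrho\|c\|_\sigma$, and at all times $\|c\|_\sigma\le(1+\eps)^2\tau$. So there are at most $2+\log\varrho/\log(1+\eps)$ steps of type (a).

To count the other steps, consider
\[
\Gamma=\langle\phi,c\rangle/\tau-\Psi(\phi)+\log m,
\]
which starts at $0$. Since $\Psi\ge\log m$, the inequality $\Gamma\ge0$ implies $\langle\phi,c\rangle\ge0$. In that case a step of type (a) does not decrease $\Gamma$.

In a step of type (b), the direction $\chi=R^\top y$ satisfies $\|B^\top\chi\|_{2,\infty}\le\varrho$, by duality of the two norms. The derivative of $\Gamma$ along $\chi$ is
\[
\langle\chi,c/\tau-BU_\phi\rangle=\langle y,Z\rangle/\tau=\|Z\|_{2,1}/\tau>\eps .
\]
The Hessian of $x\mapsto\cosh|x|$ is at most $\cosh|x|\cdot I_d$, so the second derivative of $\Psi$ along $\chi$ is everywhere at most $\varrho^2$. The step therefore increases $\Gamma$ by at least $\eps^2/(2\varrho^2)$.

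Finally, $\Psi(\phi)\ge\|B^\top\phi\|_{2,\infty}-\log2$, so $\Gamma\le\log(2m)$ as long as the iteration continues. Thus there are at most $1+2\eps^{-2}\varrho^2\log(2m)$ steps of type (b).
\end{proof}

\begin{remark}
With $R=R_\kappa$, each step uses at most two linear solves in the same sparse matrix $L_\kappa$. General methods for sums of Euclidean norms, such as~\cite{MO}, use a number of solves polynomial in the dimension of the problem, but they need no preprocessing. Our count excludes the construction of $R$. That is done once per graph and then serves all pairs $\alpha,\beta$, as in the distance matrices computed in~\cite{RKMC}. We do not claim a nearly linear total running time.
\end{remark}

\section{Examples and Sharpness}\label{sec:examples}

We now show that neither term of $\Lambda$ can be improved.

\begin{theorem}\label{th:lower}
For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For all $n\ge2$ and $1\le d\le n^{2-\eta}$, there is a connected graph on $n$ nodes, with a $d$-dimensional connection, on which every map
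\[
\mathcal R:(\range(B),\|\cdot\|_\sigma)\to(\ell(E';\R^d),\|\cdot\|_{2,1})\quad\text{with}\quad B\mathcal R(c)=c
\]
has Lipschitz constant at least $c_\eta\Lambda(n,d)$.
\end{theorem}

Thus~\eqref{eq:correction} and Theorem~\ref{th:routing} are sharp in this range. By the proof of Theorem~\ref{th:routing}, so is Theorem~\ref{th:localization}. The exponent $2$ cannot be raised, since Remark~\ref{rmk:sqrtm} always gives a routing of ratio less than $n$. The proof uses two examples, of which the first is standard.

\begin{example}[Expanders]\label{ex:expander}
Let $G$ be a bounded degree expander with unit weights and the trivial connection, and let $R$ be a routing. Fix a unit vector $\xi\in\R^d$, and map the node $i$ to
\[
\big(\langle\xi,(R(\mathbf1_i\xi-\mathbf1_1\xi))(e)\rangle\big)_{e\in E'}\in\ell_1^m .
\]
The difference between the images of $i$ and $j$ is a scalar unit flow from $i$ to $j$. Its $\ell_1$ norm therefore lies between $\operatorname{dist}(i,j)$ and $\varrho(R)\operatorname{dist}(i,j)$. Every embedding of such an expander into $\ell_1$ has distortion $\Omega(\log n)$~\cite{LLR}, so $\varrho(R)=\Omega(\log n)$.
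\end{example}

The second example builds on the classical fact that a $k$-dimensional Euclidean space has projection constant of order $\sqrt k$~\cite{Grunbaum}. We use the connection to make $N$ such losses add up.

\begin{example}[A hierarchy of reflections]\label{ex:reflections}
Let $N,k\ge1$ with $Nk\le d$. Split $\R^{Nk}\subseteq\R^d$ into coordinate subspaces $X_0,\dots,X_{N-1}$ of dimension $k$, and write $\theta_j$ for the component of $\theta$ in $X_j$. There is a list $\Theta$ of at most $C_0Nk$ vectors in $\{\pm1\}^{Nk}$, with $C_0$ an absolute constant, such that
\begin{equation}\label{eq:khintchine}
\frac1{|\Theta|}\sum_{\theta\in\Theta}|\langle u,\theta\rangle|\ge\frac{|u|}{32}\qquad\text{for all }u\in\R^{Nk}.
\end{equation}
Indeed, by the Paley--Zygmund inequality and symmetry, a uniform sign vector satisfies $\langle u,\theta\rangle\ge|u|/2$ with probability at least $3/32$. By the Vapnik--Chervonenkis theorem~\cite{VC}, some sample of size $O(Nk)$ reproduces the probability of every half-space within $1/32$. This gives~\eqref{eq:khintchine}. In particular, $\Theta$ spans $\R^{Nk}$.

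Divide $\{1,\dots,n\}$ into $2^N$ intervals, called \emph{groups}. Assume that each group contains at least $|\Theta|$ pairs of nonconsecutive nodes. For $0\le j\le N$, partition the nodes into $2^j$ \emph{blocks of level $j$}, each a union of $2^{N-j}$ consecutive groups. For a small $\eps>0$, define two kinds of edges.
\begin{itemize}
\item Each \emph{path edge} $(i,i+1)$ has connection $I_d$ and weight $\eps^{2j+1}$, where $j$ is the largest level at which $i$ and $i+1$ share a block.
\item For each group and each $\theta\in\Theta$, a \emph{chord} $e$ with label $\theta(e)=\theta$ joins two nonconsecutive nodes of the group. Distinct chords use distinct pairs. We set
\[
a_e=\sum_{j<N}\eps^{-2j}\theta_j,\qquad\hat a_e=\frac{a_e}{|a_e|},\qquad\sigma_e=I_d-2\hat a_e\hat a_e^\top,\qquad w(e)=\frac2{|a_e|}.
\]
\end{itemize}
\end{example}

\begin{lemma}\label{lem:reflections}
In Example~\ref{ex:reflections}, if $\eps$ is small enough, every routing $R$ has ratio $\varrho\ge N\sqrt k/100$.
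\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ may depend on $n,N,k,\Theta$, but not on $\eps$ or $R$. For a block $y$ of level $j<N$ and $\xi\in X_j$, let $c_{y,\xi}$ be the demand equal to $\eps^{-2j}\xi$ at the first node of $y$ and zero elsewhere. For a group $x$, let $x_j$ be the block of level $j$ containing it. For $\theta\in\R^{Nk}$, put $b_{x,\theta}=\sum_{j<N}c_{x_j,\theta_j}$.

\underline{Step \textit{(i)}}: \emph{these demands are inexpensive.} Let $e$ be the chord in $x$ with label $\theta\in\Theta$. The flow $a_e/2$ on $e$ has cost $1$, and its image under $B$ equals $a_e/2$ at both endpoints. For each $j$, move the component $\eps^{-2j}\theta_j/2$ along the path from each endpoint to the first node of $x_j$. Path edges inside $x_j$ have weight at most $\eps^{2j+1}$, so
\begin{equation}\label{eq:cheap}
\|b_{x,\theta}\|_\sigma\le1+O(\eps)\qquad\text{for }\theta\in\Theta.
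\end{equation}
If $x\subseteq y$, then $c_{y,\xi}=b_{x,\xi}$. Since $\Theta$ spans $\R^{Nk}$, it follows that $\|c_{y,\xi}\|_\sigma=O(|\xi|)$.

\underline{Step \textit{(ii)}}: \emph{they must be routed through chords.} For a chord $e$ and a block $y$ of level $j<N$, define $u_e(y)\in X_j$ by
\[
\langle u_e(y),\xi\rangle=w(e)\langle\hat a_e,(Rc_{y,\xi})(e)\rangle\qquad\text{for }\xi\in X_j.
\]
Let $\xi\in X_j$ be a unit vector, and consider the potential $\phi=\eps^{2j}\mathbf1_y\xi$. On a chord $e\subseteq y$ we have $(B^\top\phi)(e)=w(e)\langle\theta_j(e),\xi\rangle\hat a_e$. A path edge leaving $y$ has weight at least $\eps^{2j-1}$, so there $|(B^\top\phi)(e)|\le\eps w(e)$. On all other edges $B^\top\phi$ vanishes. Hence
\[
1=\langle\phi,c_{y,\xi}\rangle=\langle B^\top\phi,Rc_{y,\xi}\rangle=\sum_{e\subseteq y}\langle\theta_j(e),\xi\rangle\langle u_e(y),\xi\rangle+O(\eps\varrho),
\]
where from now on $e$ ranges over chords. Summing over an orthonormal basis of $X_j$ and using $|\theta_j(e)|=\sqrt k$, we obtain
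\begin{equation}\label{eq:trace}
\sum_{e\subseteq y}|u_e(y)|\ge\sqrt k-O(\eps\varrho).
\end{equation}

\underline{Step \textit{(iii)}}: \emph{the levels add up.} We have $\|Rb_{x,\theta}\|_{2,1}\ge\sum_e|\langle\sum_ju_e(x_j),\theta\rangle|$. Average this over $x$ and over $\theta\in\Theta$. By~\eqref{eq:khintchine} and~\eqref{eq:cheap},
\[
(1+O(\eps))\varrho\ge\frac1{32}\sum_e2^{-N}\sum_x\max_{j<N}|u_e(x_j)| .
\]
Fix $e$ and $j<N$, and let $y$ be the block of level $j$ containing $e$. A fraction $2^{-j-1}$ of all groups lie in the half of $y$ that does not contain $e$, and these groups have $x_j=y$. For different $j$ these sets of groups are disjoint. Therefore, by~\eqref{eq:trace},
\[
(1+O(\eps))\varrho\ge\frac1{32}\sum_{j<N}2^{-j-1}\sum_{y\text{ of level }j}\ \sum_{e\subseteq y}|u_e(y)|\ge\frac{N\sqrt k}{64}-O(\eps\varrho).
\]
The lemma follows for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
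If $\mathcal R$ is Lipschitz, Rademacher's theorem provides a point at which it is differentiable. Its derivative there, extended linearly to all demands, is a routing whose ratio is at most the Lipschitz constant. So it suffices to consider routings. Since ratios are at least $1$, we may assume that $n$ is large in terms of $\eta$.

If $d\le\log_2n$, then $\Lambda=O(\log n)$ and Example~\ref{ex:expander} applies. Otherwise $\Lambda=O(\sqrt{d\log n})$. In this case take
\[
N=\lfloor\tfrac\eta4\log_2n\rfloor,\qquad k=\lfloor d/N\rfloor\ge d/(2N),
\]
and groups of size at least $\lfloor n^{1-\eta/4}\rfloor$. Each group has at least $\frac14n^{2-\eta/2}\ge C_0d$ pairs of nonconsecutive nodes, so Example~\ref{ex:reflections} can be constructed. Lemma~\ref{lem:reflections} gives $\varrho\ge\frac1{100}\sqrt{dN/2}$, which is of order $\sqrt{\eta\,d\log n}$.
\end{proof}

\appendix

\section{Proofs from Section 2}\label{sec:appendix}

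\begin{proof}[Proof of Lemma~\ref{lem:split}]
Fix $z$ and write $p=p_t^z$. For large $a$, the norms of the blocks of $aI-M^{-1}L_\kappa$ are the entries of $aI-M^{-1}\Delta$. Expanding the exponentials gives the standard domination inequality $\|h_t(i,z)\|\le p(i)$. Thus $u(i)=h_t(i,z)/p(i)$ has norm at most $1$.

For $e=(i,j)$, define
\begin{align*}
\mathsf T_t(e)&=\sqrt{\kappa_e}\,\min\{p(i),p(j)\}\,\big(u(i)-\sigma_eu(j)\big),\\
\mathsf S_t(e)&=\sqrt{\kappa_e}\,\partial p(e)\cdot\begin{cases}u(i)&\text{if }p(i)\ge p(j),\\ \sigma_eu(j)&\text{otherwise.}\end{cases}
\end{align*}
Their sum is $\sqrt{\kappa_e}(h_t(i,z)-\sigma_eh_t(j,z))$. Let $S_t^z(e)$ and $T_t^z(e)$ be their averages over $[t,2t]$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int_0^\infty\bar X_t\,dt=\log2\int_0^\infty X_t\,dt\qquad\text{for }X\ge0 .
\end{equation}

\underline{Part \textit{(i)}}. Since $\|\mathsf S_t(e)\|\le\sqrt{\kappa_e}|\partial p(e)|$ and $\sum_ev_e^2p[e]=1$, Cauchy--Schwarz gives $\sum_ev_e\|\mathsf S_t(e)\|\le\I_t(z)^{1/2}$. Averaging in time and applying Jensen's inequality proves the first claim.

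The logarithmic mean of two positive numbers is at most their arithmetic mean. Since $M\dot p=-\Delta p$, it follows that
\[
-\frac d{dt}\sum_i\mu(i)p(i)\log p(i)=\sum_e\kappa_e\,\partial p(e)\,\partial(\log p)(e)\ge\I_t(z).
\]
The entropy on the left tends to $\log(1/\mu(z))$ as $t\to0$, and to $0$ as $t\to\infty$. Hence $\int_\Omega\I\le\sum_z\mu(z)\log(1/\mu(z))\le\log n$. Now apply~\eqref{eq:fubini}.

\underline{Part \textit{(ii)}}. Fix a unit vector $\xi$, put $y(i)=u(i)\xi$, and consider
\[
\Phi(t)=\sum_i\mu(i)\frac{|h_t(i,z)\xi|^2}{p(i)}=\sum_i\mu(i)p(i)|y(i)|^2\in[0,1].
\]
The two heat equations give $-\Phi'=2\langle y,L_\kappa(py)\rangle-\langle|y|^2,\Delta p\rangle$. With $y_1=y(i)$ and $y_2=\sigma_ey(j)$, the edge $e=(i,j)$ contributes $\kappa_e$ times
\[
2\langle y_1-y_2,\,p(i)y_1-p(j)y_2\rangle-\big(|y_1|^2-|y_2|^2\big)\big(p(i)-p(j)\big)=2p[e]\,|y_1-y_2|^2 .
\]
Hence $-\Phi'(t)\ge2\sum_e|\mathsf T_t(e)\xi|^2/p[e]$. The function $(x,a)\mapsto|x|^2/a$ is jointly convex, so averaging in time gives
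\[
\xi^\top\N_t^z\xi\le\frac1{2t}\int_t^{2t}\big(-\Phi'(\tau)\big)\,d\tau\le\frac1{2t}.
\]
By~\eqref{eq:fubini}, the middle expression has integral at most $\frac12$ over $t>0$. Summing over an orthonormal basis of vectors $\xi$ and averaging over $z$ gives $\int_\Omega\tr\N\le d/2$.
\end{proof}

The next proof uses a near--far splitting of the kind familiar from Carleson measure estimates~\cite{FS}, with level sets of a maximal function in place of balls. Its first step is an averaged relative of Stein's maximal inequality for semigroups~\cite{Stein}, which we prove directly.

\begin{proof}[Proof of Lemma~\ref{lem:carleson}]
Write $\|F\|_*^2$ for the expression to be bounded. It is the square of a Hilbert norm on families $F=(F_f)_{f\in E'}$.

\underline{Step \textit{(i)}}: \emph{a maximal inequality.} Since $p_{2t}=p_tMp_t$, we have
\[
\frac d{dt}p_{2t}(x,y)=-2\sum_e\kappa_e\,\partial p_t^x(e)\,\partial p_t^y(e).
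\]
By Cauchy--Schwarz and $\sum_x\mu(x)p_t^x[e]=1$,
\[
\sum_{x,y}\mu(x)\mu(y)\Big|\frac d{dt}p_{2t}(x,y)\Big|\le2\sum_e\kappa_e\Big(\sum_x\mu(x)|\partial p_t^x(e)|\Big)^2\le2\sum_x\mu(x)\I_t(x).
\]
As $p_t\to1$, integrating in $t$ yields
\begin{equation}\label{eq:maximal}
\sum_{x,y}\mu(x)\mu(y)\sup_{t>0}p_t(x,y)\le1+2\log n\le4\log n .
\end{equation}
For $f=(a,b)$, put
\[
q_{f,t}(z)=\bar p_t^z[f]=\tfrac12\big(\bar p_t^a(z)+\bar p_t^b(z)\big),\qquad q_f^*=\sup_{t>0}q_{f,t}.
\]
Then~\eqref{eq:mean}, used twice, and~\eqref{eq:maximal} give
\begin{equation}\label{eq:qstar}
\sum_{e,f}v_e^2v_f^2\,q_f^*[e]\le4\log n .
\end{equation}

\underline{Step \textit{(ii)}}: \emph{the splitting.} For $k\in\mathbb Z$, let $E_{f,k}=\{e:q_f^*[e]\ge2^{k-3}\}$. Given $f,t,z$, choose $k$ with $2^k\le q_{f,t}(z)<2^{k+1}$. Call $e$ \emph{near} if $e\in E_{f,k}$, and \emph{far} otherwise. Write $F=F^1+F^2+F^3$, where
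\[
F_f^1=\sum_{e\text{ near}}v_eY_{ef}^\top H(e),\qquad F_f^2=\sum_{e\text{ far}}v_eY_{ef}^\top S(e),\qquad F_f^3=\sum_{e\text{ far}}v_eY_{ef}^\top T(e).
\]
Lemma~\ref{lem:split}(i) gives $\|F_f^2\|_F^2\le\bar\I_t(z)$. Since $\sum_fv_f^2q_{f,t}(z)=1$, we get $\|F^2\|_*^2\le\log n$.

\underline{Step \textit{(iii)}}: \emph{the near part.} For fixed $f$ and $k$, the set $E_{f,k}$ does not depend on $(t,z)$. So~\eqref{eq:reproducing} and $\|\Pi\|\le1$ imply
\[
\int_\Omega\Big\|\sum_{e\in E_{f,k}}v_eY_{ef}^\top H(e)\Big\|_F^2\le\frac12\sum_{e\in E_{f,k}}v_e^2 .
\]
On the part of $\Omega$ where $k$ is chosen, $q_{f,t}(z)<2^{k+1}$. Summing over $k$ and using~\eqref{eq:qstar},
\[
\|F^1\|_*^2\le\sum_fv_f^2\sum_k2^k\sum_{e\in E_{f,k}}v_e^2\le16\sum_{e,f}v_e^2v_f^2\,q_f^*[e]\le64\log n .
\]

\underline{Step \textit{(iv)}}: \emph{the remaining far part.} Fix $f$ and $t$, and write $q=q_{f,t}$ and $\theta(z)=\sum_{e\text{ far}}v_e^2\bar p_t^z[e]$. For any matrix $X$ with $\|X\|_F=1$,
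\[
\tr(F_f^3X^\top)\le\sum_{e\text{ far}}v_e\|T(e)X^\top\|_F\le\theta(z)^{1/2}\big(\tr X\N_t^zX^\top\big)^{1/2}.
\]
By Lemma~\ref{lem:split}(ii), therefore, $\|F_f^3\|_F^2\le\theta(z)/(2t)$.

Let $g=\sqrt q$. If $x$ is an endpoint of a far edge $e$, then $q(x)\le2q_f^*[e]<2^{k-2}\le q(z)/4$. Consequently $q(z)\le4(g(z)-g(x))^2$. By the definition of $\mu$,
\[
\sum_z\mu(z)q(z)\theta(z)\le4\sum_{x,z}\mu(x)\mu(z)\bar p_t(x,z)\big(g(z)-g(x)\big)^2 .
\]
For $\tau\le2t$, the inequality $1-e^{-x}\le x$ and the spectral theorem give
\[
\sum_{x,z}\mu(x)\mu(z)p_\tau(x,z)\big(g(z)-g(x)\big)^2=2g^\top M\big(I-e^{-\tau M^{-1}\Delta}\big)g\le4t\,g^\top\Delta g .
\]
Also $\partial g(e)^2\le\partial q(e)^2/(2q[e])$. The function $q$ is an average of the functions $p_\tau^a$ and $p_\tau^b$ over $\tau\in[t,2t]$, so joint convexity gives $g^\top\Delta g\le\frac12\bar\I_t[f]$. Combining these estimates,
\[
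\sum_z\mu(z)q(z)\|F_f^3\|_F^2\le\frac1{2t}\cdot4\cdot4t\cdot\frac12\bar\I_t[f]=4\bar\I_t[f].
\]
By~\eqref{eq:mean}, $\|F^3\|_*^2\le4\int_\Omega\bar\I\le4\log n$. Altogether, $\|F\|_*\le(8+1+2)\sqrt{\log n}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BSS} A. S. Bandeira, A. Singer and D. A. Spielman, \emph{A Cheeger inequality for the graph connection Laplacian}, SIAM J. Matrix Anal. Appl. 34 (2013).

\bibitem{Beckmann} M. Beckmann, \emph{A continuous model of transportation}, Econometrica 20 (1952).

\bibitem{ES} M. Essid and J. Solomon, \emph{Quadratically regularized optimal transport on graphs}, SIAM J. Sci. Comput. 40 (2018).

\bibitem{FS} C. Fefferman and E. M. Stein, \emph{$H^p$ spaces of several variables}, Acta Math. 129 (1972).

\bibitem{GHRSS} G. Goranci, M. Henzinger, H. R\"acke, S. Sachdeva and A. R. Sricharan, \emph{Electrical flows for polylogarithmic competitive oblivious routing}, ITCS 2024, arXiv:2303.02491.

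\bibitem{GHRS} G. Goranci, M. Henzinger, H. R\"acke and A. R. Sricharan, \emph{Single electrical routing is an optimal oblivious routing}, arXiv:2612.36280 (2026).

\bibitem{Grunbaum} B. Gr\"unbaum, \emph{Projection constants}, Trans. Amer. Math. Soc. 95 (1960).

\bibitem{GGNS} O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, \emph{A tight bound on localization of electrical flows}, preprint (2026).

\bibitem{KS} M. I. Kadec and M. G. Snobar, \emph{Certain functionals on the Minkowski compactum}, Mat. Zametki 10 (1971).

\bibitem{KPR} R. Kyng, M. Probst Gutenberg and T. Rieder, \emph{Random-shift revisited: tight approximations for tree embeddings and $\ell_1$-oblivious routings}, arXiv:2510.09124 (2025).

\bibitem{LLR} N. Linial, E. London and Y. Rabinovich, \emph{The geometry of graphs and some of its algorithmic applications}, Combinatorica 15 (1995).

\bibitem{MO} N. S. Manoj and M. Ovsiankin, \emph{The change-of-measure method, block Lewis weights, and approximating matrix block norms}, arXiv:2311.10013 (2023).

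\bibitem{PC} G. Peyr\'e and M. Cuturi, \emph{Computational optimal transport}, Found. Trends Mach. Learn. 11 (2019).

\bibitem{RKMC} S. Robertson, D. Kohli, G. Mishne and A. Cloninger, \emph{On a generalization of Wasserstein distance and the Beckmann problem to connection graphs}, arXiv:2312.10295 (2023).

\bibitem{SRS} A. Schild, S. Rao and N. Srivastava, \emph{Localization of electrical flows}, SODA 2018, arXiv:1708.01632.

\bibitem{Sherman} J. Sherman, \emph{Generalized preconditioning and undirected minimum-cost flow}, SODA 2017.

\bibitem{SW} A. Singer and H.-T. Wu, \emph{Vector diffusion maps and the connection Laplacian}, Comm. Pure Appl. Math. 65 (2012).

\bibitem{Stein} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Princeton University Press, 1970.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. 16 (1971).

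\bibitem{Zuzic} G. Zuzic, \emph{A simple boosting framework for transshipment}, ESA 2023, arXiv:2110.11723.

\end{thebibliography}

\end{document}
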